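\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}
\newcommand{\ETL}{\|E_{\rm TL}\|_{A}}
\newcommand{\Aff}{A_{\rm ff}}
\newcommand{\Dff}{D_{\rm ff}}
\newcommand{\Ms}{M_{\rm s}}
\newcommand{\nf}{n_{\rm f}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title[Lower bounds for reduction-based methods]{Lower bounds for the convergence factor of reduction-based two-level methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

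\begin{abstract}
We study two-level methods that relax only the fine points of a coarse/fine splitting, by a diagonal smoother, and interpolate each fine point from its coarse neighbors. For diagonally dominant positive definite matrices of order $n$, the known estimates give a convergence factor of about $2\varphi$ when a fraction $\varphi\leq1/2$ of the points is fine. We determine how far this can be improved. If the splitting comes from a possibly randomized rule that inspects neighborhoods of radius $o(\log n)$ and selects a fraction $\varphi$ on average, then the worst-case expected factor is at least $\varphi$. With the best splitting, the worst-case factor lies between $\varphi^{2}$ and $25\varphi^{2}$. At $\varphi=1/2$ it equals $2/3$, so there the known estimate is exact. For positive definite sums of positive semidefinite elements with at most $q$ points each, and $\varphi\leq1/q$, the worst-case factor with the best splitting is $\min\{q\varphi,q^{3}\varphi^{2}\}$ up to absolute constants. The upper bounds use an extension of Spielman's lemma on light vertex subsets.
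\end{abstract}

\maketitle

\section{Introduction}

A multilevel method has to make the coarse problem small and to keep the iteration fast. Reduction-based algebraic multigrid (AMGr)~\cite{MMM,MS} is one of the few settings in which the conflict between these aims is described by explicit estimates. This paper asks whether those estimates describe it correctly.

Let $A=(a_{ij})\in\mathbb{R}^{n\times n}$, $n\geq2$, be symmetric positive definite (SPD). Split the \textit{points} $1,\ldots,n$ into a set $F$ of $\nf$ fine points and a set $C$ of coarse points, and write
\[
A=\begin{pmatrix}\Aff&A_{\rm fc}\\A_{\rm cf}&A_{\rm cc}\end{pmatrix},\qquad
S=\begin{pmatrix}I\\0\end{pmatrix},\qquad
P=\begin{pmatrix}W\\I\end{pmatrix}.
\]
By a \textit{smoother} we mean a matrix $\Ms$ for which $\Ms+\Ms^{T}-\Aff$ is positive definite. Relaxation on $F$, a Galerkin correction, and the adjoint relaxation together have the iteration matrix
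\begin{equation}\label{ETL}
E_{\rm TL}=\big(I-S\Ms^{-T}S^{T}A\big)(I-\Pi_{A})\big(I-S\Ms^{-1}S^{T}A\big),
\end{equation}
where $\Pi_{A}=PA_{\rm c}^{-1}P^{T}A$ and $A_{\rm c}=P^{T}AP$. The \textit{convergence factor} is $\ETL$.

We consider two classes of matrices. For $q\geq2$, the class $\mathcal{A}_{q}$ consists of the SPD matrices that are given together with a decomposition
\[
A=\sum_{e}A_{e}.
\]
Here each \textit{element} $e$ is a set of at most $q$ points, and $A_{e}$ is positive semidefinite and vanishes outside $e\times e$. These are the SPD matrices of factor width at most $q$~\cite{BCPT}, and finite element matrices are the standard example. The class $\mathcal{D}$ consists of the SPD matrices with $a_{ii}\geq\sum_{j\neq i}|a_{ij}|$ for all $i$. We regard it as a subclass of $\mathcal{A}_{2}$ by taking
\begin{equation}\label{edges}
A_{\{i,j\}}=|a_{ij}|\big(\be_{i}+\sgn(a_{ij})\be_{j}\big)\big(\be_{i}+\sgn(a_{ij})\be_{j}\big)^{T}\qquad(i<j,\ a_{ij}\neq0)
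\end{equation}
and assigning the rest of the diagonal to one-point elements.

Two points are \textit{neighbors} if they lie in a common element. We call $W$ \textit{direct} if $w_{ij}\neq0$ only when $i$ and $j$ are neighbors. Define
\[
\rho(A,F):=\inf\big\{\ETL:\ \text{$W$ is direct and $\Ms$ is a diagonal smoother}\big\}
\]
and
\[
\rho_{\mathcal{D}}(\varphi):=\sup_{A\in\mathcal{D}}\ \min_{\varphi n\leq|F|<n}\rho(A,F),\qquad
\rho_{q}(\varphi):=\sup_{A\in\mathcal{A}_{q}}\ \min_{\varphi n\leq|F|<n}\rho(A,F).
\]
The suprema run over all orders $n$. A lower bound for either quantity must hold against every splitting, every choice of interpolation weights, and every choice of relaxation weights.

The first convergence estimate for AMGr is due to MacLachlan, Manteuffel, and McCormick~\cite{MMM}; see~\cite{BFKMZ,GN} for other smoothers. MacLachlan and Saad~\cite{MS} showed how to meet its hypotheses in $\mathcal{D}$. Xu~\cite{Xu} derived a new form of the two-level identity of~\cite{FVZ} and used it to lower the estimate to $\varepsilon/(1+\varepsilon)$, where $1+\varepsilon$ is the constant of spectral equivalence between $\Aff$ and its approximation. Together with a classical partition argument, this gives
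\begin{equation}\label{known}
\rho_{\mathcal{D}}(\varphi)\leq\frac{2}{\lfloor1/\varphi\rfloor+1}<2\varphi\qquad\big(0<\varphi\leq\tfrac12\big),
\end{equation}
which is the best bound that we know in the literature. Splittings with a small fraction of fine points are also the basis of the solvers of Kyng et al.~\cite{KLPSS}, which gain accuracy by widening the stencil. Outside $\mathcal{D}$, the performance of AMGr is observed to deteriorate~\cite{ZNTMOW}. Element matrices are used to build coarse spaces in~\cite{AMGe,KSA}. The bounds there depend on local measures or spectral thresholds rather than on a prescribed coarse dimension.

Our main results are the following.
\begin{itemize}
\item Firstly, \eqref{known} is optimal within a factor of two for local coarsening. Consider a rule, deterministic or randomized, that decides each point from a neighborhood of radius $o(\log n)$ and selects at least $\varphi n$ fine points in expectation on every $A\in\mathcal{D}$. Then the worst-case expected value of $\rho(A,F)$ is at least $\varphi$ (Theorem~\ref{thm:local}).

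\item Secondly, the best splitting gains exactly one power of $\varphi$. For $0<\varphi\leq\frac12$,
\[
\varphi^{2}\leq\rho_{\mathcal{D}}(\varphi)\leq25\varphi^{2}.
\]
At the endpoint nothing is gained: $\rho_{\mathcal{D}}(\frac12)=\frac23$, as in~\eqref{known} (Theorem~\ref{thm:dd}).

\item Finally, for $q\geq2$ and $0<\varphi\leq1/q$,
\[
\rho_{q}(\varphi)\asymp\min\{q\varphi,\ q^{3}\varphi^{2}\}
\]
with absolute constants (Theorem~\ref{thm:q}). Thus a linear rate is unavoidable for $q^{-2}\leq\varphi\leq q^{-1}$, even with the best splitting. With dense interpolation the corresponding order is $q^{2}\varphi^{2}$.
\end{itemize}
We also show that in $\mathcal{D}$, for small $\varphi$, interpolation from distance $r$ yields the exponent $2r$, and that no smoother on $F$ improves this exponent.

The upper bounds need a large set of points whose mutual couplings carry only a small share of the energy of every vector. For graph Laplacians such sets were found by Spielman~\cite[Lemma~B.1]{FP}. Lemma~\ref{lem:light} extends his result to the form that element matrices require.

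Section~\ref{sec:pre} collects the known results that we use. Section~\ref{sec:main} contains the lower bounds, the matching upper bounds, and two supplements. Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}

The following notation is used throughout.
\begin{itemize}
\item[--] $\preceq$ and $\prec$ denote the semidefinite and definite orders on symmetric matrices.
\item[--] $\be_{i}$ is the $i$th unit vector, and $\mathbf{1}_{U}$ is the indicator vector of a set $U$.
\item[--] $\bv_{\rm c}$ is the restriction of $\bv\in\mathbb{R}^{n}$ to $C$.
\item[--] $\diag(X)$ is the diagonal part of a matrix $X$, and $x_{+}=\max\{x,0\}$.
\item[--] $L_{G}$ is the Laplacian of a graph $G$.
\item[--] Distances between points are measured in the graph of the neighbor relation.
\end{itemize}

\subsection{The two-level identity}

We need the identity of~\cite[Theorem~3.1]{Xu} only for the non-overlapping spaces introduced above.

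\begin{theorem}\label{thm:id}
Let $\widetilde{M}_{\rm s}=\Ms^{T}(\Ms+\Ms^{T}-\Aff)^{-1}\Ms$. Then
\[
\ETL=1-\lambda_{\min}\big(\widetilde{M}_{\rm s}^{-1}S^{T}A(I-\Pi_{A})S\big).
\]
\end{theorem}

Let $W_{\star}=-\Aff^{-1}A_{\rm fc}$, and let $P_{\star}$ be the corresponding \textit{ideal} prolongation. For our $S$, it is also optimal in the sense of~\cite[Theorem~3.8]{Xu}. Since $S^{T}AP_{\star}=0$, we have
\begin{equation}\label{pyth}
\|P_{\star}\bv_{\rm c}\|_{A}\leq\|\bv\|_{A}\qquad\text{and}\qquad
\|P\by\|_{A}^{2}=\|P_{\star}\by\|_{A}^{2}+\|(W-W_{\star})\by\|_{\Aff}^{2}.
\end{equation}
The cosine $\gamma$ of the smallest $A$-angle between the ranges of $S$ and $P$ therefore satisfies
\begin{equation}\label{gamma}
\gamma^{2}=\max_{\by\neq0}\frac{\|(W-W_{\star})\by\|_{\Aff}^{2}}{\|P\by\|_{A}^{2}}.
\end{equation}
Put $\mu_{\rm s}=\|I-\Ms^{-1}\Aff\|_{\Aff}$. The matrices $\Aff^{-1}S^{T}A(I-\Pi_{A})S$ and $\widetilde{M}_{\rm s}^{-1}\Aff$ have spectra in $(0,1]$, with smallest eigenvalues $1-\gamma^{2}$ and $1-\mu_{\rm s}^{2}$. Hence Theorem~\ref{thm:id} gives
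\begin{equation}\label{twosided}
\max\{\gamma^{2},\mu_{\rm s}^{2}\}\leq\ETL\leq\gamma^{2}+\mu_{\rm s}^{2}.
\end{equation}

\subsection{The existing estimate for AMGr}\label{sub:old}

For $A\in\mathcal{D}$, the AMGr method of~\cite{MMM,MS} uses a weight $\omega$ and the diagonal matrix $\Dff=(d_{ij})$ as follows:
\begin{equation}\label{AMGr}
d_{ii}=a_{ii}-\sum_{j\in F\setminus\{i\}}|a_{ij}|,\qquad W=-\Dff^{-1}A_{\rm fc},\qquad\Ms=\omega\Dff.
\end{equation}
The next statement is~\cite[Theorem~3.10]{Xu}, with its hypotheses supplied by~\cite[Corollary~2 and Theorem~5]{MS}.

\begin{theorem}\label{thm:old}
Let $A\in\mathcal{D}$ and $0<t<1$. Suppose that
\begin{equation}\label{dom}
\sum_{j\in F\setminus\{i\}}|a_{ij}|\leq t\,a_{ii}\qquad\forall\,i\in F.
\end{equation}
Let $\varepsilon=2t/(1-t)$ and $\omega=1+\varepsilon$. Then the method~\eqref{AMGr} satisfies
\[
\ETL\leq\frac{\varepsilon}{1+\varepsilon}=\frac{2t}{1+t}.
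\]
\end{theorem}

The bound~\eqref{known} follows by an argument of Lov\'asz~\cite{Lovasz}. Let $k=\lfloor1/\varphi\rfloor$, and partition the points into $k$ classes so that the sum of $|a_{ij}|$ over pairs in a common class is minimal. Moving one point cannot decrease this sum, so every class satisfies~\eqref{dom} with $t=1/k$. Now take $\lceil\varphi n\rceil<n$ points of the largest class as $F$.

\section{Lower bounds and their sharpness}\label{sec:main}

\subsection{Two tests}

The following lemma turns a single vector into a lower bound that holds for many methods at once.

\begin{lemma}\label{lem:test}
Let $\bv\in\mathbb{R}^{n}\setminus\{0\}$.
\begin{itemize}
\item[(a)] If $\Ms$ is diagonal, $i\in F$, and $v_{i}=(W\bv_{\rm c})_{i}$, then
\[
\ETL\geq\frac{(A\bv)_{i}^{2}}{a_{ii}\,\bv^{T}A\bv}.
\]
In particular, this holds for every direct $W$ if $\bv$ vanishes at $i$ and at all coarse neighbors of $i$.
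\item[(b)] If $\bv_{\rm c}\neq0$, then $1-\ETL\leq\|\bv\|_{A}^{2}/\|P\bv_{\rm c}\|_{A}^{2}$ for every smoother.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\bz^{T}$ be the row of $(I\ \ {-W})$ that belongs to $i$, and let $\by=A^{-1}\bz$. Since $P^{T}\bz=0$, we have $\Pi_{A}\by=0$. Since $S^{T}\bz$ is the unit vector of $i$ and $\Ms$ is diagonal, we have
\[
\big(I-S\Ms^{-T}S^{T}A\big)(I-\Pi_{A})\by=\by-(\Ms)_{ii}^{-1}\be_{i}.
\]
By~\eqref{ETL}, $\ETL$ is the squared $A$-norm of the matrix on the left. With angles taken in the $A$-inner product, it follows that $\ETL\geq\sin^{2}\angle(\by,\be_{i})$. Moreover, $\by^{T}A\bv=\bz^{T}\bv=0$. Bessel's inequality then gives $\sin^{2}\angle(\by,\be_{i})\geq\cos^{2}\angle(\bv,\be_{i})$, which is the assertion.

(b) By~\eqref{pyth}--\eqref{twosided},
\[
1-\ETL\leq1-\gamma^{2}\leq\frac{\|P_{\star}\bv_{\rm c}\|_{A}^{2}}{\|P\bv_{\rm c}\|_{A}^{2}}\leq\frac{\|\bv\|_{A}^{2}}{\|P\bv_{\rm c}\|_{A}^{2}}.\qedhere
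\]
\end{proof}

A first consequence is a bound that does not depend on the interpolation.

\begin{lemma}\label{lem:clique}
Let $q\geq2$, $0<\varphi\leq1/q$, and $k=\lfloor1/\varphi\rfloor$. Let $A=\sum_{e}\mathbf{1}_{e}\mathbf{1}_{e}^{T}$, where $e$ runs over the $q$-subsets of $n=k+1$ points. Then $A\in\mathcal{A}_{q}$, and $A\in\mathcal{D}$ if $q=2$. For every splitting with $\varphi n\leq\nf<n$, every $W$, and every diagonal smoother,
\[
\ETL\geq\frac{(q-1)^{2}}{k^{2}}\geq(q-1)^{2}\varphi^{2}.
\]
\end{lemma}

\begin{proof}
The diagonal of $A$ is constant, and $a_{ij}/a_{ii}=(q-1)/k\in(0,1)$ for $i\neq j$. This proves the first assertion. Since $\varphi n>1$, there are two fine points $i$ and $j$. Apply Lemma~\ref{lem:test}(a) with $\bv=\be_{j}$.
\end{proof}

\subsection{Local coarsening rules}

A \textit{coarsening rule} assigns a set $F(A)$ to each $A\in\mathcal{D}$. It may use the order $n$, the numbering of the points, and a random seed that is shared by all points and whose distribution depends only on $n$. The rule has \textit{radius} $R=R(n)$ if the following holds for every seed and every point $i$. Whenever $A$ and $A'$ have order $n$ and have the same rows at all points within distance $R$ of $i$, the point $i$ lies in both of $F(A)$ and $F(A')$ or in neither.

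In this subsection $F$ or $C$ may be empty, in which case the corresponding step of the method is omitted. This does not affect Lemma~\ref{lem:test}(a).

\begin{theorem}\label{thm:local}
Let $0<\varphi\leq\frac12$. Suppose that a coarsening rule of radius $R(n)=o(\log n)$ satisfies $\mathbb{E}|F(A)|\geq\varphi n$ for every $n$ and every $A\in\mathcal{D}$ of order $n$. Then
\[
\sup_{A\in\mathcal{D}}\mathbb{E}\,\rho\big(A,F(A)\big)\geq\varphi.
\]
The supremum may be restricted to the matrices $L_{G}+n^{-2}I$ in which $G$ is a forest.
\end{theorem}

The proof uses a standard idea from distributed computing~\cite{Linial}: a local rule cannot distinguish a graph of large girth from a tree. We take the graphs from~\cite{LPS}. For every prime $p\equiv1\pmod4$ and $d=p+1$, there are $d$-regular graphs of arbitrarily large order $n$ with girth at least $\frac23\log_{p}n$ and with all adjacency eigenvalues at least $-2\sqrt{d}$.

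\begin{proof}
Fix such a $d$ and put $\zeta=2/\sqrt{d}$. Let $G$ be one of these graphs, with $n$ large. Let $F=F(L_{G}+n^{-2}I)$ and $\alpha=|F|/n$. For $i\in F$, let $f_{i}$ be the number of neighbors of $i$ in $F$. Put $f_{i}=0$ for $i\notin F$.

Evaluate the adjacency form at $\mathbf{1}_{F}$, and split this vector into its constant part and the rest. This gives
\[
\sum_{i\in F}\frac{f_{i}}{d}\geq(\alpha-\zeta)|F|.
\]
Suppose that $\alpha\geq3\zeta$. Since $f_{i}/d\leq1$, at least $\zeta|F|\geq\zeta^{2}n$ points satisfy $f_{i}/d\geq\alpha-2\zeta$. Choose $\lceil\zeta^{-3}\rceil$ \textit{roots} uniformly at random, independently of each other and of the seed. They miss all these points with probability at most $\exp(-1/\zeta)\leq\zeta$.

Let $Z\in[0,1]$ be the maximum of $f_{i}/d$ over the roots. We have shown that $\mathbb{E}(Z\mid F)\geq\alpha-3\zeta$ if $\alpha\geq3\zeta$, and this inequality is trivial otherwise. Hence $\mathbb{E}Z\geq\varphi-3\zeta$.

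A ball of radius $2R+4$ contains $n^{o(1)}$ points. So the roots have mutual distances greater than $2R+4$ with probability $1-o(1)$. We can therefore fix roots with this property for which
\begin{equation}\label{EZ}
\mathbb{E}Z\geq\varphi-3\zeta-o(1),
\end{equation}
where the expectation is now over the seed alone.

Let $G'$ have the same vertices as $G$, and keep only the edges that have an endpoint within distance $R+1$ of a root. For large $n$ the girth of $G$ exceeds $2R+4$, so $G'$ is a forest. The rows of $A'=L_{G'}+n^{-2}I$ agree with those of $L_{G}+n^{-2}I$ within distance $R+1$ of each root. Thus, for every seed, $F(A')$ agrees with $F$ on the roots and their neighbors.

Let $i$ be a root with $f_{i}\geq1$. Let $\bv$ be the indicator vector of the union of those components of $G'-i$ that contain a fine neighbor of $i$. Because $G'$ is a forest, $\bv$ vanishes at $i$ and at its coarse neighbors. Also, $(A'\bv)_{i}=-f_{i}$ and $\bv^{T}A'\bv\leq f_{i}+n^{-1}$. Lemma~\ref{lem:test}(a) yields
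\[
\rho\big(A',F(A')\big)\geq\frac{f_{i}^{2}}{(d+n^{-2})(f_{i}+n^{-1})}\geq\frac{f_{i}}{d}\,(1+n^{-1})^{-2}.
\]
Hence $\rho(A',F(A'))\geq(1+n^{-1})^{-2}Z$. Use~\eqref{EZ}, let $n\to\infty$, and then let $d\to\infty$.
\end{proof}

\begin{remark}
Only the splitting is required to be local; the entries of $W$ and $\Ms$ may depend on all of $A$. The order $\varphi$ is attained by the sampling rule of~\cite[Lemma~3.5]{KLPSS}. For $\varphi<\frac14$, mark each point independently with probability $2\varphi$. Keep a marked point $i$ if the sum of $|a_{ij}|$ over its marked neighbors is at most $4\varphi a_{ii}$. Markov's inequality gives $\mathbb{E}|F|\geq\varphi n$, and Theorem~\ref{thm:old} gives $\rho(A,F)\leq8\varphi$.
\end{remark}

\subsection{Splittings with light couplings}

In the preceding proof, the couplings between fine points carry almost all of the energy of $\bv$. We now show that the method converges faster when no such vector exists.

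Given $A\in\mathcal{A}_{q}$ and $F$, define
\begin{equation}\label{method}
\Delta:=\sum_{|e\cap F|\geq2}A_{e},\qquad\widehat{A}:=A-\Delta,\qquad\Dff:=\widehat{A}_{\rm ff},\qquad W:=-\Dff^{-1}\widehat{A}_{\rm fc}.
\end{equation}
Then $0\preceq\Delta\preceq A$ and $\Dff$ is diagonal. If $\Dff$ is nonsingular, as it is under either hypothesis below, then $W$ is defined and direct. For $A\in\mathcal{D}$, the matrices $\Dff$ and $W$ are those of~\eqref{AMGr}.

\begin{lemma}\label{lem:conv}
Suppose that $\Delta\preceq\sigma A$, where $0\leq\sigma\leq1$. Use~\eqref{method} with $\Ms=\omega\Dff$.
\begin{itemize}
\item[(a)] If $\Delta_{\rm ff}\preceq\eta\Aff$, where $0\leq\eta\leq\sigma$ and $\eta<1$, and $\omega=1/(1-\eta)$, then $\ETL\leq\sigma\eta$.
\item[(b)] If $\sigma<1$ and $\omega=(2-\sigma)/(2-2\sigma)$, then $\ETL\leq\sigma^{2}/(2-\sigma)^{2}$.
\end{itemize}
\end{lemma}

\begin{proof}
In both cases $2\omega\Dff\succ\Aff$, so $\Ms$ is a smoother. Also, $S^{T}\widehat{A}P=0$.

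(a) The Cauchy--Schwarz inequality for $\Delta$ gives
\[
(\bx^{T}S^{T}AP\by)^{2}=(\bx^{T}S^{T}\Delta P\by)^{2}\leq\sigma\,(\bx^{T}\Delta_{\rm ff}\bx)(\by^{T}A_{\rm c}\by).
\]
Thus $S^{T}A\Pi_{A}S\preceq\sigma\Delta_{\rm ff}$, and hence
\[
S^{T}A(I-\Pi_{A})S\succeq(1-\sigma)\Aff+\sigma\Dff.
\]
We have $\widetilde{M}_{\rm s}^{-1}=\omega^{-2}(2\omega I-\Dff^{-1}\Aff)\Dff^{-1}$, and the spectrum of $\Dff^{-1}\Aff$ lies in $[1,\omega]$. By Theorem~\ref{thm:id},
\[
1-\ETL\geq\min_{1\leq x\leq\omega}\omega^{-2}(2\omega-x)\big((1-\sigma)x+\sigma\big).
\]
The function on the right is concave. Its values at the endpoints are $1-\eta^{2}$ and $1-\sigma\eta$, and the latter is the smaller one.

(b) The matrix $(S\ \,P)$ is nonsingular and $S^{T}\widehat{A}P=0$. Therefore
\[
\widehat{A}^{-1}=S\Dff^{-1}S^{T}+P(P^{T}\widehat{A}P)^{-1}P^{T}.
\]
Since $(I-\Pi_{A})P=0$, it follows that
\[
(I-\Pi_{A})\big(I-S\Ms^{-1}S^{T}A\big)=(I-\Pi_{A})\big(I-\omega^{-1}\widehat{A}^{-1}A\big).
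\]
The matrix $\widehat{A}^{-1}A$ is $A$-self-adjoint with spectrum in $[1,1/(1-\sigma)]$. So the right-hand side has $A$-norm at most $\sigma/(2-\sigma)$. The square of this norm is $\ETL$.
\end{proof}

For $A\in\mathcal{D}$ and $\sigma=1$, part (a) is Xu's estimate, with $\eta=\varepsilon/(1+\varepsilon)$. The next lemma supplies large sets $F$ with small $\sigma$.

\begin{lemma}\label{lem:light}
Let $X_{ij}=X_{ji}$, $1\leq i<j\leq n$, be positive semidefinite matrices of a common order with $\sum_{i<j}X_{ij}\preceq I$. Let the numbers $\tau_{j}$ and $a$ satisfy
\[
\tau_{j}\geq\max\Big\{1,\ \sum_{i\neq j}\tr X_{ij}\Big\}\qquad\text{and}\qquad\sum_{j=1}^{n}\tau_{j}\leq an.
\]
Then, for every $s\in(0,1)$, there is a set $F\subseteq\{1,\ldots,n\}$ with
\[
|F|\geq\frac{sn}{4a-1}\qquad\text{and}\qquad B(F):=\sum_{i,j\in F,\ i<j}X_{ij}\prec sI.
\]
\end{lemma}

\begin{proof}
Put $b=4a-1\geq3$ and $g_{j}=2(2a-\tau_{j})_{+}/b$. Then
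\begin{equation}\label{g}
0\leq g_{j}\leq1-\frac1b\qquad\text{and}\qquad\sum_{j=1}^{n}g_{j}\geq\frac{2an}{b}.
\end{equation}
Call $F$ feasible if $B(F)\prec sI$ and $g_{j}>0$ for all $j\in F$. The empty set is feasible. Choose a feasible $F$ that maximizes
\[
\Phi(F)=\det\big(sI-B(F)\big)\prod_{j\in F}(1-g_{j})^{-1}.
\]
Write $B=B(F)$, $Q=(sI-B)^{-1}$, $X_{j}=\sum_{i\in F\setminus\{j\}}X_{ij}$, and $x_{j}=\tr(QX_{j})$.

If $j\in F$, then $F\setminus\{j\}$ is feasible, and
\[
1\geq\frac{\Phi(F\setminus\{j\})}{\Phi(F)}=(1-g_{j})\det\big(I+Q^{\frac12}X_{j}Q^{\frac12}\big)\geq(1-g_{j})(1+x_{j}).
\]
Together with~\eqref{g}, this gives
\begin{equation}\label{inside}
x_{j}\leq bg_{j}=2(2a-\tau_{j})\qquad\forall\,j\in F.
\end{equation}
Now suppose that $j\notin F$ and $x_{j}<g_{j}$. Then $g_{j}>0$ and $Q^{\frac12}X_{j}Q^{\frac12}\prec I$, so $F\cup\{j\}$ is feasible. Moreover,
\[
\frac{\Phi(F\cup\{j\})}{\Phi(F)}=\frac{\det\big(I-Q^{\frac12}X_{j}Q^{\frac12}\big)}{1-g_{j}}\geq\frac{1-x_{j}}{1-g_{j}}>1,
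\]
a contradiction. Hence
\begin{equation}\label{outside}
x_{j}\geq g_{j}\qquad\forall\,j\notin F.
\end{equation}

Let $Y=\sum_{j\notin F}X_{j}$. Counting pairs, we find
\[
Y\preceq I-B,\qquad\tr Y\leq\sum_{j\in F}\tau_{j}-2\tr B,\qquad\sum_{j\in F}x_{j}=2\tr(QB).
\]
The matrix $QB$ is symmetric positive semidefinite. It satisfies $sQ=I+QB$ and $QB(I-B)=(1-s)QB+B$. By~\eqref{outside} and~\eqref{inside},
\begin{align*}
s\sum_{j\notin F}g_{j}&\leq s\tr(QY)=\tr Y+\tr(QBY)\\
&\leq\tr Y+(1-s)\tr(QB)+\tr B\\
&\leq\sum_{j\in F}\big(\tau_{j}+(1-s)(2a-\tau_{j})\big).
\end{align*}
Add the inequality $s\sum_{j\in F}g_{j}\leq s\sum_{j\in F}(2a-\tau_{j})$ and use~\eqref{g}. The result is $2asn/b\leq2a|F|$.
\end{proof}

\begin{remark}
Spielman~\cite[Lemma~B.1]{FP} proved that, for $0<s<1$, every weighted graph $G$ has a set of at least $sn/42$ vertices whose induced Laplacian is at most $sL_{G}$. His proof adds one vertex at a time under a barrier function, in the manner of~\cite{BSS}. Our proof maximizes a determinant, as exchange methods for optimal design do~\cite{MSTX}. It gives $sn/7$ in $\mathcal{D}$, as shown next. We do not claim that this constant is best possible.
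\end{remark}

\subsection{Diagonally dominant matrices}

We can now treat the best splitting in $\mathcal{D}$.

\begin{theorem}\label{thm:dd}
For $0<\varphi\leq\frac12$,
\[
\varphi^{2}\leq\lfloor1/\varphi\rfloor^{-2}\leq\rho_{\mathcal{D}}(\varphi)\leq25\varphi^{2}.
\]
The upper bound is achieved by the method~\eqref{AMGr} with suitable $F$ and $\omega$. Moreover,
\[
\rho_{\mathcal{D}}\big(\tfrac12\big)=\tfrac23,
\]
and this value does not change if nondiagonal smoothers are allowed.
\end{theorem}

\begin{proof}
(i) The lower bound is Lemma~\ref{lem:clique} with $q=2$.

(ii) For $\varphi>\frac1{12}$, the upper bound follows from~\eqref{known}. Let $\varphi\leq\frac1{12}$. With the elements~\eqref{edges}, and $A_{\{i,j\}}=0$ when $a_{ij}=0$, put
\[
X_{ij}=A^{-\frac12}A_{\{i,j\}}A^{-\frac12}\qquad\text{and}\qquad\tau_{j}=\tr\Big(A^{-1}\sum_{e\ni j}A_{e}\Big).
\]
The quadratic forms of $A$ and $\sum_{e\ni j}A_{e}$ agree at $\be_{j}$, so $\tau_{j}\geq1$. Each element has at most two points, so $\sum_{j}\tau_{j}\leq2n$. Lemma~\ref{lem:light} with $a=2$ and $s=7\varphi$ gives a set $F$ with $|F|\geq\varphi n$ and $\Delta\preceq7\varphi A$. The latter property passes to subsets, so we may assume that $|F|=\lceil\varphi n\rceil<n$. By Lemma~\ref{lem:conv}(b),
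\begin{equation}\label{quad}
\ETL\leq\Big(\frac{7\varphi}{2-7\varphi}\Big)^{2}\leq25\varphi^{2}.
\end{equation}

(iii) By~\eqref{known}, $\rho_{\mathcal{D}}(\frac12)\leq\frac23$. For the converse, let $G$ be a cycle of odd length $n\geq5$, and let $A=L_{G}+n^{-4}I$. Take any splitting with $n/2\leq\nf<n$, any direct $W$, and any smoother. We show that $\ETL\geq\frac23-O(1/n)$, and we may assume that $\ETL\leq\frac23$.

Let $\bu$ be the prolongation of the all-ones coarse vector. Lemma~\ref{lem:test}(b), applied to the all-ones vector, gives $\|\bu\|_{A}^{2}\leq3n^{-3}$. Since $\bu$ equals $1$ on $C$, the Cauchy--Schwarz inequality along the cycle gives $|u_{i}-1|\leq\sqrt3/n$ for all $i$. In particular, $u_{i}\neq0$, so every fine point has a coarse neighbor.

As $n$ is odd, two fine points are adjacent. Number the cycle so that they are $1$ and $2$. Then $n$ and $3$ are coarse. Point $1$ interpolates only from $n$. Point $2$ interpolates only from $3$, with weight $u_{2}$. Define
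\[
v_{1}=\tfrac13,\qquad v_{2}=\tfrac23,\qquad v_{j}=\frac{n-j}{n-3}\quad(3\leq j\leq n).
\]
Then $(P\bv_{\rm c})_{1}=0$ and $(P\bv_{\rm c})_{2}=u_{2}$, so $\|P\bv_{\rm c}\|_{A}^{2}\geq u_{2}^{2}$. Lemma~\ref{lem:test}(b) yields
\[
1-\ETL\leq\frac{\frac13+(n-3)^{-1}+n^{-3}}{(1-\sqrt3/n)^{2}}=\frac13+O(1/n).\qedhere
\]
\end{proof}

\begin{remark}
No choice of splitting extracts the quadratic rate from the bound $\varepsilon/(1+\varepsilon)$ with a diagonal $\Dff$. Take the matrix of Lemma~\ref{lem:clique} with $q=2$, two fine points $i$ and $j$, and any diagonal $\Dff$ with $\Dff\preceq\Aff\preceq(1+\varepsilon)\Dff$. The matrix $\Aff-\Dff$ is positive semidefinite and its $(i,j)$ entry is $1$. Its quadratic form at $\be_{i}+\be_{j}$ is therefore at least $4$, while that of $\Aff$ is $2k+2$. Hence $\varepsilon/(1+\varepsilon)\geq2/(k+1)$, which is the value in~\eqref{known}.
\end{remark}

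\subsection{Sums of element matrices}

For large elements, Lemma~\ref{lem:clique} is not sharp. The sparsity of $W$ then becomes the main obstacle.

\begin{theorem}\label{thm:q}
For every integer $q\geq2$ and every $0<\varphi\leq1/q$,
\[
\frac{1}{6750}\min\{q\varphi,\,q^{3}\varphi^{2}\}\leq\rho_{q}(\varphi)\leq361\min\{q\varphi,\,q^{3}\varphi^{2}\}.
\]
\end{theorem}

For the lower bound we need a vector that moves a fine neighbor of $i$ at little cost in energy and vanishes at all other neighbors of $i$. The next lemma provides it. We call the column indices of a matrix $H=(h_{rx})$ \textit{sites}. We write $V_{r}$ for the support of row $r$, and $N(x)$ for the union of the sets $V_{r}$ that contain $x$.

\begin{lemma}\label{lem:H}
Let $1\leq d\leq g$ be integers. There are a matrix $H$ with entries in $\{0,1,2\}$ and a partition of its sites into blocks of size $(d+1)g$ with the following properties.
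\begin{itemize}
\item[(a)] Each $V_{r}$ has $4g$ sites, and each column has squared norm at most $d+3$.
\item[(b)] Any two sites of a block lie in a common $V_{r}$.
\item[(c)] Let $x$ and $x'$ be sites of one block, possibly equal. Then there is a vector $\bu$ such that $u_{x'}=1$, $\bu$ vanishes on $N(x)\setminus\{x'\}$, and $(H\bu)_{r}=0$ whenever $x\notin V_{r}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $p=\binom{d+1}{2}$. Using a Latin square, color the edges of the complete bipartite graph $K_{p,p}$ by the two-element subsets of $\{0,\ldots,d\}$ so that each vertex meets each color once. To each vertex $\beta$ attach a block made of $d+1$ \textit{groups} $(\beta,0),\ldots,(\beta,d)$, each with $g$ sites.

The rows of $H$ are indexed by the edges. If $r=\{\beta,\beta'\}$ has color $\{c,c'\}$, let $V_{r}$ be the union of the four groups in $\{\beta,\beta'\}\times\{c,c'\}$. Each group then lies in exactly $d$ of these sets. On those $d$ rows and the $g$ columns of the group, let $H$ be the all-ones matrix plus $(I_{d}\ \,0)$. Properties (a) and (b) are immediate. This $d\times g$ matrix has rank $d$. Consequently, for each group contained in $V_{r}$, the equation $H\bz=\be_{r}$ has a solution supported on that group.

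To prove (c), let $x$ lie in the group $(\beta,c)$. The set $N(x)$ meets only the block of $\beta$ and the blocks of the vertices joined to $\beta$ by an edge whose color contains $c$. Let $x\notin V_{r}$. We claim that one endpoint of $r$ has a block disjoint from $N(x)$.
\begin{itemize}
\item If $\beta\notin r$, take the endpoint of $r$ on the same side of $K_{p,p}$ as $\beta$.
\item If $\beta\in r$, then the color of $r$ does not contain $c$. Take the other endpoint.
\end{itemize}
So there is a vector $\bz_{r}$ that vanishes on $N(x)$ and satisfies $H\bz_{r}=\be_{r}$. Now put
\[
\bu=\be_{x'}-\sum_{r:\,x\notin V_{r}}h_{rx'}\bz_{r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:q}]
(i) \textit{The lower bound.} For $q\leq7$ it follows from Lemma~\ref{lem:clique}. Let $q\geq8$ and $g=\lfloor q/8\rfloor\geq q/15$. Let $1\leq d\leq g$ and $\ell\geq1$ be integers such that
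\begin{equation}\label{pigeon}
(d+1)g\ell\varphi>1.
\end{equation}
If $\ell=1$, put $\kappa=1$ and $K=(1)$. Otherwise, put $\kappa=1/(\ell-1)$ and
\[
K=\kappa\sum_{1\leq b<b'\leq\ell}(\be_{b}+\be_{b'})(\be_{b}+\be_{b'})^{T}\in\mathbb{R}^{\ell\times\ell}.
\]
In both cases $K$ has unit diagonal, and all its entries are at least $\kappa$. With $H$ from Lemma~\ref{lem:H} and $\delta>0$, define
\[
A=(H^{T}H)\otimes K+\delta I.
\]
The points are the pairs $(x,b)$ of a site and an index $1\leq b\leq\ell$. The elements are the singletons and the sets $V_{r}\times\{b,b'\}$, or $V_{r}\times\{1\}$ if $\ell=1$. They have at most $8g\leq q$ points, so $A\in\mathcal{A}_{q}$. All neighbors of $(x,b)$ lie in $N(x)\times\{1,\ldots,\ell\}$.

Let $|F|\geq\varphi n$. By~\eqref{pigeon}, there are distinct fine points $i=(x,b)$ and $j=(x',b')$ with $x$ and $x'$ in one block. Take $\bu$ from Lemma~\ref{lem:H}(c), and put $\bv=\bu\otimes\be_{b'}$. Then $\bv$ vanishes at $i$ and at every neighbor of $i$ except the fine point $j$. The entry $(H\bu)_{r}$ equals $h_{rx'}$ if $x\in V_{r}$, and it is zero otherwise.

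Let $\lambda=\sum_{r:\,x\in V_{r}}h_{rx'}$, which is at least $1$ by Lemma~\ref{lem:H}(b). Then
\begin{align*}
(A\bv)_{i}&=K_{bb'}\sum_{r:\,x\in V_{r}}h_{rx}h_{rx'}\geq\kappa\lambda,\\
\bv^{T}A\bv&=\sum_{r:\,x\in V_{r}}h_{rx'}^{2}+\delta\|\bu\|_{2}^{2}\leq\lambda^{2}+\delta\|\bu\|_{2}^{2},
\end{align*}
and $a_{ii}\leq d+3+\delta$. Only finitely many vectors $\bu$ are needed, and they do not depend on $\delta$. Apply Lemma~\ref{lem:test}(a) and let $\delta\to0$. We obtain
\begin{equation}\label{kd}
\rho_{q}(\varphi)\geq\frac{\kappa^{2}}{d+3}.
\end{equation}
It remains to choose $d$ and $\ell$. Note that $g\varphi\leq\frac18$.
\begin{itemize}
\item If $g(g+1)\varphi>1$, take $\ell=1$ and $d=\lfloor1/(g\varphi)\rfloor$. Then $8\leq d\leq g$, and~\eqref{pigeon} holds. By~\eqref{kd},
\[
\rho_{q}(\varphi)\geq\frac{1}{2d}\geq\frac{g\varphi}{2}\geq\frac{q\varphi}{30}.
\]
\item If $g(g+1)\varphi\leq1$, take $d=g$ and $\ell=1+\lfloor1/(g(g+1)\varphi)\rfloor\geq2$. Then~\eqref{pigeon} holds and $\kappa\geq g(g+1)\varphi$. By~\eqref{kd},
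\[
\rho_{q}(\varphi)\geq\frac{g^{2}(g+1)^{2}\varphi^{2}}{g+3}\geq\frac{g^{3}\varphi^{2}}{2}\geq\frac{q^{3}\varphi^{2}}{6750}.
\]
\end{itemize}

(ii) \textit{The upper bound.} Put $t=19(q-1)\varphi$. If $t\geq1$, then the asserted bound exceeds $1$ and there is nothing to prove. Assume that $t<1$, and let $A\in\mathcal{A}_{q}$. For $i\neq j$, define
\[
G_{ij}=\sum_{e\supseteq\{i,j\}}A_{e}\qquad\text{and}\qquad
J_{ij}=\frac{(G_{ij})_{ii}}{a_{ii}}\be_{i}\be_{i}^{T}+\frac{(G_{ij})_{jj}}{a_{jj}}\be_{j}\be_{j}^{T}.
\]
Then $\sum_{i<j}G_{ij}\preceq\binom{q}{2}A$ and $\sum_{i<j}J_{ij}\preceq(q-1)I$. Hence the matrices
\[
X_{ij}=\begin{pmatrix}\binom{q}{2}^{-1}A^{-\frac12}G_{ij}A^{-\frac12}&0\\0&(q-1)^{-1}J_{ij}\end{pmatrix}
\]
satisfy $\sum_{i<j}X_{ij}\preceq I_{2n}$. The numbers $\tau_{j}=1+\sum_{i\neq j}\tr X_{ij}$ have sum at most $5n$.

Apply Lemma~\ref{lem:light} with $a=5$ and $s=19\varphi<1$, and pass to a subset $F$ with $\lceil\varphi n\rceil$ points. Write $m_{e}=|e\cap F|$, and use~\eqref{method}. The first diagonal block of $B(F)\prec sI$ gives
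\[
\Delta\preceq\sigma A\qquad\text{with}\qquad\sigma=\min\Big\{1,\ 19\tbinom{q}{2}\varphi\Big\}.
\]
The second block gives
\[
\sum_{e\ni j}(m_{e}-1)(A_{e})_{jj}\leq t\,a_{jj}\qquad\forall\,j\in F.
\]
In particular, $\Dff\succeq(1-t)\diag(\Aff)$.

A positive semidefinite matrix of order $m$ is at most $m$ times its diagonal part, and $m\leq2(m-1)$ for $m\geq2$. Hence $\Delta_{\rm ff}\preceq2t\diag(\Aff)\preceq\frac{2t}{1-t}\Dff$, which means that $\Delta_{\rm ff}\preceq\frac{2t}{1+t}\Aff$. Lemma~\ref{lem:conv}(a) with $\eta=\min\{\sigma,\frac{2t}{1+t}\}$ yields
\[
\ETL\leq38q\varphi\min\big\{1,\tfrac{19}{2}q^{2}\varphi\big\}\leq361\min\{q\varphi,q^{3}\varphi^{2}\}.\qedhere
\]
\end{proof}

\begin{remark}
Suppose that $W$ may be dense while $\Ms$ stays diagonal. With $W=W_{\star}$, \eqref{twosided} gives $\ETL=\mu_{\rm s}^{2}$. The splitting and smoother of part (ii) have $\mu_{\rm s}\leq\eta\leq38q\varphi$. Together with Lemma~\ref{lem:clique}, this shows that the worst-case factor in $\mathcal{A}_{q}$ then has order $q^{2}\varphi^{2}$. Restricting to direct interpolation thus raises the worst-case factor by a factor of order $\min\{q,1/(q\varphi)\}$.

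In $\mathcal{D}$, the worst-case factor with dense $W$ is exactly $\lfloor1/\varphi\rfloor^{-2}$. It is attained by the splitting of Subsection~\ref{sub:old} with $\Ms=\diag(\Aff)$. There the restriction costs a factor of at most $25$.
\end{remark}

\subsection{Further discussions}

\subsubsection{Stronger smoothers and wider interpolation}

The lower bound $\varphi^{2}$ in Theorem~\ref{thm:dd} comes from the smoother, so one might hope to remove it by more sweeps. The case $r=1$ of the next theorem shows that even an exact solve on $F$ does not change the exponent. We say that $W$ has \textit{radius} $r$ if $w_{ij}=0$ whenever $i$ and $j$ are at distance greater than $r$.

\begin{theorem}\label{thm:radius}
Let $r\geq1$ be an integer.
\begin{itemize}
\item[(a)] Let $0<\varphi\leq\frac12$. There is a matrix $A\in\mathcal{D}$ with condition number at most $5$ such that
\[
\ETL\geq\frac{1}{28}\Big(\frac{\varphi}{12}\Big)^{2r}
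\]
for every splitting with $\varphi n\leq\nf<n$, every $W$ of radius $r$, and every smoother.
\item[(b)] Let $0<\varphi\leq\frac1{12}$. Every $A\in\mathcal{D}$ has a splitting with $\varphi n\leq\nf<n$ and a matrix $W$ of radius $r$ for which $r$ pre- and postsmoothing sweeps with a diagonal smoother give $\ETL\leq3(5\varphi)^{2r}$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We force long paths of fine points by means of the line graph of a graph of large girth, as is done for colorings in~\cite{ADOV}. Let $k=\lceil2/\varphi\rceil$. Let $\Gamma$ be a connected $k$-regular graph of girth at least $2r+3$; such graphs exist by~\cite{ES}. The points are the pairs $(f,b)$, where $f$ is an edge of $\Gamma$ and $b\in\{1,2\}$ is a \textit{layer}.

Put $\alpha=1/(6(k-1))>\varphi/12$. Let the symmetric matrix $N$ have the entry $\alpha$ between $(f,b)$ and $(f',b)$ when $f$ and $f'$ are distinct adjacent edges, the entry $\frac13$ between $(f,1)$ and $(f,2)$, and zeros elsewhere. Its row sums are $\frac23$. So $A=I-N$ lies in $\mathcal{D}$ and has its spectrum in $[\frac13,\frac53]$.

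Call a path $x_{0},\ldots,x_{r+1}$ of points \textit{special} if its ends are at distance $r+1$ and it changes layer exactly once. We claim that some special path has $x_{0},\ldots,x_{r}\in F$ and $x_{r+1}\in C$.

Let $f_{0},\ldots,f_{r}$ be consecutive edges of a non-backtracking walk in $\Gamma$. By the girth condition, $f_{0}$ and $f_{r}$ are at distance $r$ in the line graph. Hence, for $b\neq b'$, both
\[
(f_{0},b),\ldots,(f_{r},b),(f_{r},b')\qquad\text{and}\qquad(f_{0},b'),(f_{0},b),\ldots,(f_{r},b)
\]
are special. Suppose that the claim fails. One layer contains at least $\varphi|E(\Gamma)|\geq|V(\Gamma)|$ fine points, so the corresponding edges contain a cycle. Paths of the first kind show that both copies of every edge of this cycle are fine. Paths of the second kind show that if both copies of $f_{0},\ldots,f_{r-1}$ are fine, then so are both copies of $f_{r}$.

Every edge $f$ outside the cycle ends a non-backtracking walk that begins with $r$ edges of the cycle. To obtain one, follow the cycle, leave it along a shortest path to $f$, and traverse $f$. Thus all points are fine, contrary to $\nf<n$. This proves the claim.

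Take a path as in the claim. The $(x_{0},x_{r+1})$ entry of $W$ is zero. That of $W_{\star}=\sum_{m\geq0}N_{\rm ff}^{m}N_{\rm fc}$ is at least $\alpha^{r}/3$. For the coarse unit vector $\by$ of $x_{r+1}$, we get
\[
\|(W-W_{\star})\by\|_{\Aff}^{2}\geq\frac{\alpha^{2r}}{27}\qquad\text{and}\qquad\|P_{\star}\by\|_{A}^{2}\leq1.
\]
By~\eqref{pyth}--\eqref{twosided}, $\ETL\geq\alpha^{2r}/(27+\alpha^{2r})\geq\alpha^{2r}/28$.

(b) Start from the method in~\eqref{quad}, and put $\mu=5\varphi<\frac12$. By~\eqref{twosided}, it has $\gamma\leq\mu$ and $\mu_{\rm s}\leq\mu$. Replace $P$ by $(I-S\Ms^{-1}S^{T}A)^{r-1}P$. The new $W$ has radius $r$, and $W-W_{\star}$ is multiplied by $(I-\Ms^{-1}\Aff)^{r-1}$. By~\eqref{pyth} and~\eqref{gamma}, the new value of $\gamma^{2}$ is at most $\mu^{2r}/(1-\mu^{2})\leq2\mu^{2r}$. The $r$ sweeps amount to one smoother with $\mu_{\rm s}\leq\mu^{r}$. Now apply~\eqref{twosided}.
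\end{proof}

\subsubsection{A multilevel consequence}

If each level removes a fraction $\varphi$ of the points, then about $\varphi^{-1}\ln n$ levels are needed. With a linear two-level bound, the sum of the bounds over the levels does not decrease as $\varphi\to0$. With the quadratic bound, it does.

\begin{corollary}
Every $A\in\mathcal{D}$ has an AMGr hierarchy with at most $100\ln^{2}n$ coarsening steps whose V-cycle has convergence factor at most $\frac14$. The hierarchy uses~\eqref{AMGr} on every level, one pre- and one postsmoothing sweep, Galerkin coarse matrices, and a coarsest level with one point.
\end{corollary}

\begin{proof}
Put $\varphi=1/(100\ln n)$, and use the method in~\eqref{quad}. We first check that $A_{\rm c}$ is diagonally dominant; results of this kind go back to~\cite{RS}. Since $\Delta\preceq\frac12A$, we have $\Delta_{ii}\leq d_{ii}$ for $i\in F$.

Given a coarse vector $\by$, let $\xi_{i}$, $i\in F$, be independent random variables. The variable $\xi_{i}$ equals $-\sgn(a_{ij})y_{j}$ with probability $|a_{ij}|/d_{ii}$ for each $j\in C$, and it equals $0$ with the remaining probability. Then $(P\by)_{i}=\mathbb{E}\xi_{i}$. The elements whose only fine point is $i$ contribute $d_{ii}\Var\xi_{i}$ to $\|P\by\|_{A}^{2}$. For the elements inside $F$, we use
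\[
(\mathbb{E}\xi_{i}\pm\mathbb{E}\xi_{j})^{2}=\mathbb{E}(\xi_{i}\pm\xi_{j})^{2}-\Var\xi_{i}-\Var\xi_{j}.
\]
Altogether, the elements that meet $F$ contribute
\[
\sum_{i\in F}(d_{ii}-\Delta_{ii})\Var\xi_{i}+\sum_{i,j\in F,\ i<j}|a_{ij}|\,\mathbb{E}\big(\xi_{i}+\sgn(a_{ij})\xi_{j}\big)^{2}.
\]
A variance is half the expected squared difference of two independent copies. So $\by^{T}A_{\rm c}\by$ is a combination of the forms $(y_{j}\pm y_{j'})^{2}$ and $y_{j}^{2}$ with nonnegative coefficients that do not depend on $\by$. Hence $A_{\rm c}$ is diagonally dominant.

The construction can thus be repeated with the same $\varphi$. It reaches one point after at most $\varphi^{-1}\ln n$ steps. On each level, the iteration matrix of the V-cycle is
\[
E_{\rm TL}+\big(I-S\Ms^{-T}S^{T}A\big)PE_{\rm c}A_{\rm c}^{-1}P^{T}A\big(I-S\Ms^{-1}S^{T}A\big),
\]
where $E_{\rm c}$ is that of the next level. Its $A$-norm is at most $25\varphi^{2}+\|E_{\rm c}\|_{A_{\rm c}}$. Summing over the levels gives $25\varphi\ln n=\frac14$.
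\end{proof}

The corollary concerns convergence only. The coarse matrices may fill in, and our choice of $F$ uses $A^{-1}$, so we claim no bound on the cost.

\section{Conclusions}\label{sec:con}

For direct interpolation and diagonal smoothing on the fine points, we have determined how much room the estimate $\varepsilon/(1+\varepsilon)$ leaves. On diagonally dominant matrices, it is exact in the worst case when half of the points are fine. Local coarsening rules can improve it by at most a factor of two. The best splitting improves it from order $\varphi$ to order $\varphi^{2}$ and no further. For elements with at most $q$ points, the quadratic regime begins only at $\varphi\asymp q^{-2}$.

Several questions remain open. By~\eqref{quad}, the limit points of $\rho_{\mathcal{D}}(\varphi)/\varphi^{2}$ as $\varphi\to0$ lie in $[1,\frac{49}{4}]$, and we do not know their values. The lower bounds in Theorems~\ref{thm:local} and~\ref{thm:q} are proved for diagonal smoothers only. None of our lower bounds covers methods that also relax the coarse points.

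\end{document}
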